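# The Cost of False Counterexamples in On-line Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Suppose that a class of {0,1}-valued concepts can be learned from d counterexamples to arbitrary equivalence queries. We study how many counterexamples a deterministic learner needs, for the worst such class, when up to η of them may be false. For η = 1 we show that the answer is exactly 2d + 1. Thus one false counterexample can double the cost of learning, and restarting the noise-free algorithm is optimal in the worst case. For d, η ≥ 1 we use last-passage percolation to construct classes that require (2 − o(1))(d + η + √(2dη)) counterexamples as d + η → ∞. Auer and Long proved an upper bound of 4.82(d + η), and the best published constant is 4.4035. Our construction shows that the constant cannot be less than 2 + √2 ≈ 3.414. We also show that 4.173 suffices; the exact constant remains open. For randomized learners in an oblivious environment, we obtain the same two bounds halved.

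## 1 Introduction

Auer and Long [2] showed that a learner can do without hidden information by running one copy of an algorithm for each value that the information might take. One of their applications is to noise, where the hidden information is whether a counterexample is false. If d counterexamples suffice without noise, their method copes with η false ones at a cost of 4.82(d + η).

We ask how far this can be improved. The lower bound quoted in [2] is d + 2η, due to Littlestone and Warmuth [12]. It leaves open whether a single false counterexample has a small additive cost or a multiplicative one. It also leaves a wide gap when η is comparable with d.

Our results show that most of the cost of the simulation is unavoidable. The difficulty is to build a class that is hard with noise, yet stays easy without noise however the environment orders or withholds its examples. We give two such constructions. The classes are finite but large, and we count only queries, not computation time.

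Section 2 determines the worst-case cost of one false counterexample exactly. Section 3 gives the lower bound for many false counterexamples. Section 4 improves the upper bound through a finer analysis of the algorithm of [2]. Section 5 carries the last two results over to randomized learners.

## 2 Learning with one false counterexample

Let F ⊆ {0,1}^X be a concept class and f ∈ F the target. In each round the learner proposes any h ∈ {0,1}^X, and the environment either stops or returns a point x with the label 1 − h(x). This *counterexample* is *false* if in fact h(x) = f(x). A false counterexample may be given even when h = f.

As in [2], opt_E(F, η) is the least worst-case number of counterexamples received by a deterministic learner when at most η are false. Equivalently, it is the optimal mistake bound with at most η wrong labels. We abbreviate L(F) = opt_E(F, 0), which is the Littlestone dimension [11], and set L(∅) = −1. Our subject is

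$$N(d,\eta)=\max\{\mathrm{opt_E}(F,\eta): L(F)\le d\}.$$

**Theorem 2.1** *For every d ≥ 0, N(d, 1) = 2d + 1.*

Filmus, Hanneke, Mehalel and Moran [6] proved that N(d, η) ≤ 2η + O(d + √(dη)). Theorem 2.1 shows that the coefficient of d in such a bound must be at least 2 as soon as η ≥ 1. Classes with log₂|F| close to L(F) cannot show this, since for them one false counterexample adds only a lower-order term [4].

The same example bears on the unions of concepts studied in [2]. Let F⁺ consist of the members of F and all functions obtained from them by changing one value from 0 to 1.

**Corollary 2.2** *The maximum of L(F⁺) over classes with L(F) ≤ d is 2d + 1.*

We use two elementary notions. For r ≥ 0, call h an *r-center* of F if

$$L(\{f\in F: f(x)\ne h(x)\})\le r-1\quad\text{for every }x.$$

Considering the learner's first query shows that L(F) ≤ r if and only if F has an r-center. Adding points on which all members of a class agree does not change L.

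A *tree* of depth m is a complete binary tree whose internal nodes are labelled with points. A branch y ∈ {0,1}^m visits points x₁, …, x_m, and an *error* of f on this branch is an index t with f(x_t) ≠ y_t. We say that F *covers the tree with η errors* if on every branch some member of F makes at most η errors. In that case

$$\mathrm{opt_E}(F,\eta)\ge m, \tag{1}$$

because the environment can walk down the tree and contradict the learner at every node.

The next lemma builds a pair of classes A ⊆ B. One should think of A as the targets for which the false counterexample is still available.

**Lemma 2.3** *Let a, b be integers with −1 ≤ a ≤ b and b ≥ 0. There are a finite set X, a point z ∉ X, a nonempty class B on X ∪ {z}, and a tree T of depth a + b + 1 labelled from X, with no point repeated on a branch, such that the following hold for A = {f ∈ B : f(z) = 1}.*

1. *L(A) ≤ a and L(B) ≤ b.*
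2. *On each branch of T, either some member of B makes no error, or some member of A makes exactly one error, at a node where the branch has label 1.*

**Proof:** We use induction on a + b.

*Case a = −1.* Let |X| = b, and let B contain all functions that vanish at z. Let T ask the b points in a fixed order. Then A is empty, L(B) = b, and every branch is matched without error.

*Case 0 ≤ a < b.* Take (X₁, B₁, A₁, T₁) for the pair (a − 1, b), and (X₀, B₀, A₀, T₀) for the pair (a, b − 1). Make X₀ and X₁ disjoint, and use the same point z for both. Let g₁ be a b-center of B₁, and let g₀ be an a-center of A₀.

Put X = X₀ ∪ X₁ ∪ {x}, where x is new, and extend the concepts as follows.

- Each member of B₁ takes the value 1 at x and agrees with g₀ on X₀.
- Each member of B₀ takes the value 0 at x and agrees with g₁ on X₁.

Let B be the union of the extended classes, so that A = A₀ ∪ A₁.

Let h agree with g₀ on X₀ and with g₁ on X₁, and let h(x) = 1 and h(z) = 0. At a point of X₁, only members of B₁ can disagree with h, and those that do form a class with L ≤ b − 1 by the choice of g₁. At a point of X₀ ∪ {x}, only members of B₀ can disagree with h, and L(B₀) ≤ b − 1.

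Before checking the point z, we bound L(A). Let h′ agree with h on X₀ ∪ X₁, and let h′(x) = 0 and h′(z) = 1. At a point of X₀, the members of A that disagree with h′ lie in A₀, and they form a class with L ≤ a − 1 by the choice of g₀. At a point of X₁ ∪ {x} they lie in A₁, and L(A₁) ≤ a − 1. None disagrees at z. Hence L(A) ≤ a.

The members of B that disagree with h at z form A, and a ≤ b − 1. So h is a b-center of B, which proves property 1.

Let T have root x and subtrees T₀ and T₁. Members of B_i make no error at the root on branches starting with i, so property 2 is inherited.

*Case a = b.* Take (X′, z′, B′, A′, T′) for the pair (b − 1, b). Since L(A′) ≤ b − 1, the class B′ has a b-center g with g(z′) = 0.

Make two copies (X_i, z_i, B_i, T_i), i = 0, 1, on disjoint domains. Extend the concepts of each copy to the domain of the other copy by g. Let X = X₀ ∪ X₁ ∪ {z₀, z₁} and B = B₀ ∪ B₁. Give every concept the value 1 at a new point z, so that A = B.

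The function that equals g on both copies and 1 at z is a b-center of B. Indeed, at a point of copy i only members of B_i can disagree with it. This proves property 1.

Let T have root z₁ and subtrees T₀ and T₁. On a branch starting with 0, use the member of B₀ supplied by induction. Its value at z₁ is g(z′) = 0, so the root adds no error.

On a branch starting with 1, use the member of B₁ supplied by induction. If it makes an error in T₁, then its value at z₁ is 1, and again the root adds no error. Otherwise its only possible error is at the root, where the branch has label 1. Since A = B, property 2 follows. □

**Proof of Theorem 2.1:** The lower bound follows from (1) and Lemma 2.3 with a = b = d.

For the upper bound, run an optimal noise-free algorithm until the counterexamples received are inconsistent with every member of F. This happens at the latest with counterexample d + 1. By then the false counterexample has been given, so a fresh run of the algorithm receives at most d more. □

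**Proof of Corollary 2.2:** Apply Lemma 2.3 with a = b = d. No point is repeated on a branch, and every error can be repaired by changing a 0 to a 1. So B⁺ covers T without error, and L(B⁺) ≥ 2d + 1.

Conversely, a learner for F⁺ can memorize its counterexamples, so that no point is returned twice. At most one counterexample is then false for the underlying member of F, and Theorem 2.1 applies. □

It helps to follow the pair (a, b) down the tree. When a < b, the optimal predictions for A and for B are opposite, so each mistake lowers only one of the two numbers. When the numbers meet, the next point separates a new subclass from the rest. Targets outside that subclass survive by treating this point as the false counterexample. If the numbers meet again, those targets have all been eliminated, so the false counterexample is available once more.

## 3 Learning with many false counterexamples

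Define

$$\Psi(d,\eta)=2d+2\eta+2\sqrt{2d\eta}.$$

**Theorem 3.1** *For all d, η ≥ 1 there is a finite class F with L(F) ≤ d that covers a tree of depth at least (1 − o(1))Ψ(d, η) with η errors, where o(1) → 0 as d + η → ∞. In particular,*

$$N(d,\eta)\ge(1-o(1))\,\Psi(d,\eta).$$

**Corollary 3.2** *Suppose that c₁, c₂ ≥ 0 and that opt_E(F, η) ≤ c₁L(F) + c₂η for all F and η. Then c₁, c₂ > 2 and*

$$(c_1-2)(c_2-2)\ge2.$$

*In particular, if c₁ = c₂ then c₁ ≥ 2 + √2.*

**Proof:** Scaling in Theorem 3.1 gives (c₁ − 2)u + (c₂ − 2)/u ≥ 2√2 for every u > 0. Letting u tend to ∞ and to 0 shows that c₁, c₂ > 2. Minimizing over u gives the inequality. □

For comparison, a covering code of length m and radius m/3 shows that the common constant is at least 1/log₂(4/3) ≈ 2.41. We know of no larger published lower bound. The corollary also applies to Theorem 3.6 of [2]: a coefficient of 2 + ε on η forces a coefficient of at least 2 + 2/ε on d.

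The construction uses d + 1 fixed sequences of predictions, called *levels*. A concept follows one level for a while and then moves up to the next, much like a comparator in expert tracking [8]. Without noise, a learner that has made c mistakes can simply follow level c. With noise, the environment has many choices of when to move up.

A *table* is a function s : {0, …, d} × {1, …, m} → {0,1}. Given a table and y ∈ {0,1}^m, put ℓ₀(c) = 0 for c ≥ 0, put ℓ_t(−1) = ∞, and define

$$\ell_t(c)=\min\{\ell_{t-1}(c)+[s(c,t)\ne y_t],\ \ \ell_{t-1}(c-1)\}. \tag{2}$$

Here the bracket is 1 if its condition holds and 0 otherwise. Note that ℓ_t(c) depends on y only through y₁, …, y_t. We have

$$\ell_{t}(c)\le\ell_{t}(c-1)\qquad\text{and}\qquad \ell_{t-1}(c)\le\ell_t(c)\le\ell_{t-1}(c)+1. \tag{3}$$

Indeed, the first inequality at time t − 1 gives the second at time t. Then ℓ_t(c) ≤ ℓ_{t−1}(c − 1) ≤ ℓ_t(c − 1) gives the first at time t.

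For a random table, (2) is a directed percolation model of the kind solved by Seppäläinen [13]. We analyze it through the following known result. Put independent weights on the cells of an i × j array, each equal to k with probability 2^{−k} for k = 1, 2, …. Let G_{i,j} be the largest total weight of a path from (1, 1) to (i, j) that increases one coordinate by 1 at each step.

**Theorem 3.3 (Johansson [10, Theorem 1.1])** *For positive integers p, q and 0 < ε < 1 there is κ > 0 such that, for all large n,*

$$\Pr[\,G_{pn,qn}\le(1-\epsilon)\,n\,\Psi(p,q)\,]\le e^{-\kappa n^2}.$$

This is Johansson's lower-tail estimate for geometric weights with parameter 1/2, after adding 1 to each weight. The limit Ψ goes back to Jockusch, Propp and Shor [9]. The exponent n² is important here, because it lets one table serve for all y.

**Lemma 3.4** *Fix p, q and ε as above. For large n, put d = pn − 1, η = qn − 1 and m = ⌊(1 − ε)nΨ(p, q)⌋. There is a table with ℓ_m(d) ≤ η for every y ∈ {0,1}^m.*

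**Proof:** Choose the table uniformly at random and fix y. The variables ξ(c, t) = [s(c, t) ≠ y_t] are independent fair bits. Extend them, and the recursion (2), to all t ≥ 1.

For j ≥ 1 let τ(c, j) be the first t with ℓ_t(c) = j, and put τ(c, 0) = τ(−1, j) = 0. By (2) and (3), ℓ_t(c) exceeds ℓ_{t−1}(c) exactly when ξ(c, t) = 1 and ℓ_{t−1}(c) < ℓ_{t−1}(c − 1). Therefore

$$\tau(c,j)=\max\{\tau(c,j-1),\ \tau(c-1,j)\}+w(c,j),$$

where w(c, j) is the waiting time, after this maximum, for the next t with ξ(c, t) = 1.

Condition on the bits of all levels below c. The waiting times at level c use successive disjoint stretches of ξ(c, ·), each beginning after a stopping time. So all the w(c, j) are independent, with Pr[w(c, j) = k] = 2^{−k}. Hence τ(d, η + 1) has the distribution of G_{pn,qn}, and

$$\Pr[\ell_m(d)>\eta]=\Pr[\tau(d,\eta+1)\le m]\le e^{-\kappa n^2}.$$

There are only 2^m = 2^{O(n)} choices of y, so a union bound completes the proof. □

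The next lemma provides a learner that works in any order of presentation.

**Lemma 3.5** *Given a table, one can assign to each y ∈ {0,1}^m a word v(y) ∈ {0,1}^m at Hamming distance ℓ_m(d) from y so that the following task can be done deterministically with at most d mistakes. The word y is unknown. Indices t are presented in any order, each together with y₁, …, y_{t−1}. The learner predicts v(y)_t and is then told its value.*

**Proof:** For a word u of length t and a level c, we define a word v(u, c) of length t. It is empty if t = 0. Otherwise write u = u′b, where b is the last bit.

- If the first term of (2) attains the minimum, call (u, c) a *stay*, and let v(u, c) be v(u′, c) followed by s(c, t).
- Otherwise call (u, c) a *switch*, and let v(u, c) be v(u′, c − 1) followed by b.

By induction, v(u, c) is at distance ℓ_t(c) from u. Put v(y) = v(y, d).

By (3), a switch occurs only when s(c, t) ≠ b. Thus (u, c) is a stay exactly when the last bit of v(u, c) equals s(c, t). Consequently,

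$$v(u,c)\text{ is determined by }u',\ c,\text{ and its own last bit.} \tag{4}$$

Unwinding the definition of v(y) gives levels 0 ≤ c₀ ≤ c₁ ≤ ⋯ ≤ c_m = d such that the first t bits of v(y) form v(y₁⋯y_t, c_t). Whenever c_{t−1} = c_t, we have v(y)_t = s(c_t, t).

The learner stores the number c of its mistakes and the largest index r at which it has erred, both initially 0. If r ≥ 1, it also stores y₁, …, y_{r−1} and v(y)_r. It predicts as follows, maintaining the invariant c ≤ c_r.

- At an index t > r it predicts s(c, t). If c_t = c, then c ≤ c_r ≤ c_{t−1} ≤ c_t forces c_{t−1} = c, and the prediction is right. So a mistake implies c_t ≥ c + 1.
- At an index t ≤ r it assumes that c_r = c, reconstructs the first r bits by (4), and predicts accordingly. A mistake refutes the assumption, so c_r ≥ c + 1.

In both cases the invariant survives the mistake. Hence c never exceeds d. □

Lemma 3.5 concerns only points that lie on the branch y. To obtain concepts defined everywhere, we play many copies of the game side by side. They then share the cost of locating the branch.

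**Lemma 3.6** *Suppose that some table has ℓ_m(d) ≤ η for all y. Then for every K ≥ 1 there is a finite class F with L(F) ≤ Kd + m that covers a tree of depth Km with Kη errors.*

**Proof:** The points are the triples (t, i, U), where 1 ≤ t ≤ m, 1 ≤ i ≤ K, and U is a binary matrix with K rows and t − 1 columns. For a binary K × m matrix Y, let Y_i be its i-th row and Y_{<t} its first t − 1 columns. Define

$$f_Y(t,i,U)=\begin{cases}v(Y_i)_t&\text{if }U=Y_{<t},\\0&\text{otherwise,}\end{cases}$$

and let F consist of all the f_Y.

The tree asks for the entries of Y column by column, obtaining entry (i, t) as the label of the point (t, i, Y_{<t}). On the branch that spells out Y, the concept f_Y makes at most η errors in each row.

To learn an unknown f_Y without noise, keep a known prefix Y_{<r}, initially with r = 1. Also keep one learner from Lemma 3.5 for each row. At a point (t, i, Y_{<t}) with t ≤ r, predict as learner i does, and pass any counterexample there to that learner. This accounts for at most Kd counterexamples.

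At all other points predict 0. A counterexample (t, i, U) of this kind has label 1, so U = Y_{<t} and t > r. It therefore lengthens the known prefix, which can happen fewer than m times. □

**Proof of Theorem 3.1:** Write (D, H) for the pair of parameters in the theorem. By passing to subsequences, it suffices to treat sequences along which D + H → ∞ and H/D converges in [0, ∞].

If H/D → 0, then Ψ(D, H) ∼ 2D, and Lemma 2.3 gives a tree of depth 2D + 1. If H/D → ∞, then Ψ(D, H) ∼ 2H. Here we take the two concepts on a single point, and a tree that asks this point 2H + 1 times.

Otherwise, fix a small ε > 0. There are positive integers p, q such that, far enough along the sequence, some real λ satisfies

$$(1-\epsilon)D\le\lambda p\le D,\qquad(1-\epsilon)H\le\lambda q\le H.$$

Fix n so large that Lemma 3.4 applies and m ≥ (1 − 2ε)nΨ(p, q). Apply Lemma 3.6 with K = ⌊λ/n⌋ − m, which tends to infinity. Then Kd + m ≤ (K + m)pn ≤ D and Kη ≤ H. Since Ψ is homogeneous and increasing, the tree has depth

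$$Km\ge(1-o(1))(1-2\epsilon)\lambda\Psi(p,q)\ge(1-o(1))(1-2\epsilon)(1-\epsilon)\Psi(D,H).$$

As ε was arbitrary, the theorem follows. □

## 4 A sharper analysis of the simulation

Cesa-Bianchi, Freund, Helmbold and Warmuth [4] proved N(d, η) ≤ 4.4035(d + η). Geneson and Tang [7] recovered the same constant with the technique of [2]. This constant is not optimal.

**Theorem 4.1** *For all 0 < α, β < 1,*

$$N(d,\eta)\le\frac{d\ln(1/\alpha)+\eta\ln(1/\beta)}{-\ln\bigl(1-(1-\alpha)(1-\beta)/2\bigr)}. \tag{5}$$

*In particular, α = β = 0.21 gives N(d, η) ≤ 4.173(d + η).*

The coefficient of d in (5) tends to 2 as α → 1 and β → 0. Together with Theorem 2.1, this gives the following.

**Corollary 4.2** *If d → ∞ and 1 ≤ η = o(d), then N(d, η) = (2 + o(1))d.*

The algorithm is that of [2], with different weights. The analysis in [2] follows the one copy that guesses correctly which counterexamples are false. We also count the copies that have ignored some true counterexamples. Bounding the total weight of a pool of good experts is an idea from [12], and copies updated on only a subset of the rounds are also used in [3, 1].

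**Proof of Theorem 4.1:** Keep weighted copies of an optimal noise-free algorithm, starting with one copy of weight 1, and propose their weighted majority vote. When a labelled point arrives, replace each copy of weight w that disagrees with the label by two copies.

- One receives the point as a counterexample and has weight α(1 − β)w.
- The other ignores the point and has weight βw.

Discard any copy whose counterexamples are inconsistent with every member of F.

Put γ = (1 − α)(1 − β). The two new weights sum to (1 − γ)w. At least half of the weight disagrees with each counterexample, so after M counterexamples the total weight W satisfies W ≤ (1 − γ/2)^M.

Call a copy *honest* if it has received no false counterexample. If an honest copy i has received j_i counterexamples, then j_i ≤ d. Consider

$$\Phi=\sum_{i\text{ honest}}w_i\,\alpha^{-j_i},$$

which is initially 1.

When the label is true, both successors of a split honest copy are honest. They contribute the fractions 1 − β and β of its term, so Φ is unchanged. When the label is false, each honest copy either stays as it is or has an honest successor that contributes the fraction β of its term. Thus Φ ≥ β^η throughout, and

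$$W\ge\alpha^d\,\Phi\ge\alpha^d\beta^\eta. \tag{6}$$

Comparing the two bounds on W gives (5). □

## 5 Randomized learning

In the randomized model of [2], the environment fixes in advance a sequence of labelled points, at most η of which disagree with the target. The learner predicts each label before seeing it. The optimal worst-case expected number of mistakes is opt_ER(F, η). Let N_R(d, η) be its supremum over classes with L(F) ≤ d.

Corollary 4.2 of [2] gives N_R(d, η) ≤ 2.21(d + η). The next theorem places the best constant between 1 + 1/√2 ≈ 1.707 and 2.087.

**Theorem 5.1** *N_R(d, η) is at most half the right-hand side of (5). For d, η ≥ 1 and d + η → ∞,*

$$N_R(d,\eta)\ge(1-o(1))\bigl(d+\eta+\sqrt{2d\eta}\bigr).$$

**Proof:** For the lower bound, present a uniformly random branch of the tree in Theorem 3.1. Every prediction is wrong with probability 1/2. So for each learner, some fixed branch forces an expected number of mistakes of at least half the depth.

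For the upper bound, update the copies as in Section 4 after every example. Inequality (6) still holds. We use the randomized vote of [2, 5]. Put φ(r) = −ln(1 − γr), and predict a label supported by a fraction r of the weight with probability φ(r)/(φ(r) + φ(1 − r)).

Let r_t be the fraction of the weight that disagrees with the t-th label. Since φ is convex, the probability of a mistake in that round is at most φ(r_t)/(2φ(1/2)). The total weight is multiplied by at most e^{−φ(r_t)}, so (6) gives

$$\sum_t\varphi(r_t)\le d\ln(1/\alpha)+\eta\ln(1/\beta).$$

Dividing by 2φ(1/2) completes the proof. □

The lower bound can also be stated for *regret*, the learner's expected number of mistakes minus that of the best concept in the class.

**Corollary 5.2** *If T → ∞ and d/T converges to a limit in (0, 1/2), there are classes with L(F) ≤ d on which every learner has regret at least (1 − o(1))√(d(T − d)) for some sequence of T examples.*

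**Proof:** The number η* = T/2 − √(d(T − d)) satisfies Ψ(d, η*) = T. For fixed ε > 0 and large T, Theorem 3.1 with η = ⌈(1 + ε)η*⌉ gives a tree of depth at least T. On the first T nodes of a random branch, the expected regret is at least T/2 − η. Now let ε tend to 0. □

By contrast, a class of only 2^d concepts always allows regret at most √((ln 2)dT/2) ≈ 0.59√(dT) [5].

We have not determined the best constant c in N(d, η) ≤ c(d + η). It lies between 2 + √2 and 4.173, and we do not claim that either end is the true value.

## References

[1] S. Ashkezari and S. Ben-David. Optimal multiclass online regret with arbitrary label spaces. arXiv:2610.32339, 2026.

[2] P. Auer and P.M. Long. Simulating access to hidden information while learning. *Proceedings of the 26th ACM Symposium on Theory of Computing*, 1994. Also ECCC Report No. 67, 2000.

[3] S. Ben-David, D. Pál, and S. Shalev-Shwartz. Agnostic online learning. *Conference on Learning Theory*, 2009.

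[4] N. Cesa-Bianchi, Y. Freund, D.P. Helmbold, and M.K. Warmuth. On-line prediction and conversion strategies. *Machine Learning*, 25:71–110, 1996.

[5] N. Cesa-Bianchi, Y. Freund, D. Haussler, D.P. Helmbold, R.E. Schapire, and M.K. Warmuth. How to use expert advice. *JACM*, 44(3):427–485, 1997.

[6] Y. Filmus, S. Hanneke, I. Mehalel, and S. Moran. Optimal prediction using expert advice and randomized Littlestone dimension. *Conference on Learning Theory*, 2023.

[7] J. Geneson and L. Tang. Bounds on the price of feedback for mistake-bounded online learning. arXiv:2401.05794, 2024.

[8] M. Herbster and M.K. Warmuth. Tracking the best expert. *Machine Learning*, 32:151–178, 1998.

[9] W. Jockusch, J. Propp, and P. Shor. Random domino tilings and the arctic circle theorem. arXiv:math/9801068, 1998.

[10] K. Johansson. Shape fluctuations and random matrices. *Communications in Mathematical Physics*, 209:437–476, 2000.

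[11] N. Littlestone. Learning quickly when irrelevant attributes abound: a new linear-threshold algorithm. *Machine Learning*, 2:285–318, 1988.

[12] N. Littlestone and M.K. Warmuth. The weighted majority algorithm. *Information and Computation*, 108(2):212–261, 1994.

[13] T. Seppäläinen. Exact limiting shape for a simplified model of first-passage percolation on the plane. *Annals of Probability*, 26(3):1232–1250, 1998.
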